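# From Noise to Linearity: A Sharp Threshold for Exact Embeddings of Contracting Stochastic Multi-Object Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a stochastic nonlinear multi-object system has a linear embedding whose width and conditioning do not depend on the number of objects. We consider additive Gaussian noise and $C^1$ drifts whose Jacobian stays within $(L-m)/2$ of $\frac{L+m}{2}I$, where $0<m<L<1$. For this class the answer changes at $L^2=m$. If $L^2<m$, a global diffeomorphism of the state space makes the conditional mean of the unforced dynamics exactly linear, at every noise level and in every dimension. Its mean-square conditioning is dimension-free. One filter, depending only on $(m,L)$, computes it to mean-square accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$-hop neighborhoods of any graph, up to centering. If $L^2>m$, linearizing coordinates can fail to exist in the plane. On a ring of $N$ identical objects, every $\varepsilon$-accurate embedding whose mean responds to all actions with a fixed gain can then need order $\min\{N,\log(1/\varepsilon)\}$ features per object, and the logarithm is optimal. Below the threshold, the embedding is first-order accurate for small actions at stationarity. Under full actuation, a state-dependent action feature makes it exact. The main tool is a cone of gradient fields that is invariant along the law of the process from every initial state.

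## 1 Introduction

A popular way to control many interacting objects is to encode their states with a graph neural network, evolve the features linearly, and plan with a linear quadratic regulator (LQR). Li et al. (2020) developed this approach for deterministic systems. Cheng et al. (2025) extended it to stochastic systems as *graph controllable embeddings*, in which the conditional mean of the features is modeled. Their guarantees concern the estimation of operators once suitable features are given. We study whether such features exist: (1) *Modeling*, where a fixed number of local features per object must determine the state and have linear conditional means; and (2) *Control*, where those means must respond to actions.

**Linear Embedding.** For deterministic systems near a stable equilibrium, linearizing coordinates go back to Sternberg (1957) and Hartman (1960). They extend to the basin of attraction (Lan & Mezić, 2013; Kvalheim & Revzen, 2021; Kvalheim & Sontag, 2025). An inequality of the form $L^2<m$ is familiar there as a spectral spread condition at the equilibrium. With inputs, exact linear models require strong structure (Shang et al., 2026; Heeg & Worthmann, 2026). Additive noise removes the equilibrium on which these constructions rest. Random Hartman–Grobman theorems (Wanner, 1995) give conjugacies that depend on the noise path, so they cannot serve as encoders. Stochastic Koopman eigenfunctions depend on the state alone, and they can be computed (Črnjarić-Žic et al., 2017; Hamzi et al., 2026). These works do not show that the eigenfunctions of a general nonlinear system form global coordinates.

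**Graph Representation.** The closest size-independent results come from statistical mechanics. Minlos (1996) and Kondratiev & Minlos (1997) constructed one-particle invariant subspaces for weakly coupled lattice dynamics. Sjöstrand (1996) isolated the first spectral band of a Witten Laplacian in large dimension, and MacKay (2024) proved persistence of spectral projections on large products. For reversible diffusions, the eigenvalue comparison of Milman (2018) implies a gap after the first band when the Hessian bounds have ratio below two. These results are perturbative or use reversibility, and they concern subspaces of observables.

Three questions remain. (1) *Faithfulness*: do the slow observables of a nonreversible stochastic system determine its state? (2) *Generalization*: can one local encoder serve all graphs? (3) *Limits*: how strong can the interactions be before bounded width becomes impossible?

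We answer them for the class described in the abstract. Our contributions are as follows.

(1) **Global stochastic linearization:** for $L^2<m$, the slow observables form a global diffeomorphism with exactly linear conditional means. We assume no reversibility, no small noise and no bound on second derivatives. To our knowledge, no earlier theorem gives such coordinates under these hypotheses in arbitrary dimension. (2) **Universal local encoder:** in the same regime, a fixed linear combination of the first $K$ mean forecasts approximates this map with error exponentially small in $K$, uniformly over all graphs. (3) **Sharp threshold:** for a fixed small action gain, the worst-case number of features per state coordinate is $1$ when $L^2\le m$ and $\Theta(\log(1/\varepsilon))$ when $L^2>m$.

## 2 Preliminaries

**Notation and Setup.** There are $N$ objects on an undirected graph. Each has a state $x^i\in\mathbb R^d$, and $n=Nd$. Superscripts index objects and subscripts index time. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The dynamics are
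$$X_{t+1}=F(X_t)+a_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_n)\ \text{independent},\tag{1}$$
where $a_t$ is the action. Fix $0<m<L<1$, and put $\lambda=(L+m)/2$ and $r=(L-m)/2$. The class $\mathcal F(m,L)$ consists of the maps
$$F(x)=\lambda x+f(x),\qquad f\in C^1,\qquad \sup_x\|Df(x)\|\le r.\tag{2}$$
Such an $F$ is a diffeomorphism, and $m|x-y|\le|F(x)-F(y)|\le L|x-y|$. The class is invariant under rescaling of the state, so (1) covers every noise covariance $\sigma^2I$ with $\sigma>0$.

We call $F$ *local* if $F^i$ depends only on object $i$ and its neighbors. A matrix is *$K$-hop* if its $(i,j)$ block vanishes whenever $i$ and $j$ are more than $K$ edges apart.

The unforced transition operator is $Pg(x)=\mathbb E\,g(F(x)+\xi)$. Since $F$ is a contraction, the unforced chain converges in law to a unique stationary distribution $\mu$, whose mean we call $\bar x$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and *centered* means of $\mu$-mean zero. The unforced mean forecast is $M_t(x)=\mathbb E[X_t\mid X_0=x]$.

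Unless stated otherwise, constants $C,c>0$ and $q\in(0,1)$ depend only on $(m,L)$. Constants $C_F,c_F$ may also depend on $F$ and $n$.

**Definition 1 (Linear Embedding with Gain).** Let $\varepsilon\ge0$ and $\gamma>0$. An *$(\varepsilon,\gamma)$-embedding of dimension $n'$* is a centered $\psi\in L^2(\mu;\mathbb R^{n'})$ with a matrix $A$ such that, for all $\theta\in\mathbb R^{n'}$, $a\in\mathbb R^n$ and $t\ge1$,
$$\|\theta\cdot\psi\|_\mu\le|\theta|,\qquad \|\theta\cdot(P^t\psi-A^t\psi)\|_\mu\le\varepsilon|\theta|,\qquad |Ba|\ge\gamma|a|.\tag{3}$$
Here, with $X\sim\mu$,
$$B=\partial_a\,\mathbb E\,\psi(F(X)+a+\xi)\big|_{a=0}=\mathbb E[\psi(F(X)+\xi)\,\xi^\top].$$

The first condition fixes the scale, and the second bounds the rollout error. The matrix $B$ is the action-to-feature operator of the linear model. The third condition makes every action visible to a planner that sees only mean features. It forces $n'\ge n$.

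**Problem Formulation.** We seek embeddings for which $n'/n$ and $\gamma$ do not deteriorate as the graph grows or as $\varepsilon\to0$. Where they exist, we also want $\psi$ to be invertible and locally computable.

## 3 Framework of Exact Graph Embeddings

We first construct the embedding, then localize it, and finally show that the range of parameters cannot be enlarged beyond the threshold.

### 3.1 Foundation: Existence and Uniqueness

**Theorem 1 (Global Stochastic Linearization).** *Let $L^2<m$ and $F\in\mathcal F(m,L)$. There are a centered $C^1$ diffeomorphism $\psi:\mathbb R^n\to\mathbb R^n$ and a real matrix $A$, with spectrum in $\{\zeta:|\zeta-\lambda|\le r\}$, such that the unforced dynamics satisfy*
$$\mathbb E[\psi(X_t)\mid X_0=x]=A^t\psi(x)\qquad\text{for all }x\text{ and }t.\tag{4}$$
*Moreover:*

*(a) Conditioning. We have $\|\theta\cdot\psi\|_\mu+\|\nabla(\theta\cdot\psi)\|_\mu\le C|\theta|$, $\ \theta\cdot B\theta\ge|\theta|^2/2$ and $\|A^t\|\le CL^t$.*

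*(b) Hilbert space embeddings. Let $\phi$ be a $\mu$-square-integrable feature map into a separable Hilbert space. There is a linear map $\mathcal C$ such that*
$$\|P^t\phi-\mathbb E_\mu\phi-\mathcal CA^t\psi\|_\mu\le C(qm)^t\|\phi\|_\mu\qquad(t\ge1).$$

*(c) Decoding. For every $t\ge1$ there is a $C(L/m)^t$-Lipschitz map $\psi_t^\dagger$ with*
$$\tfrac1n\,\mathbb E_\mu|\psi_t^\dagger(\psi(X))-X|^2\le Cq^{2t}.$$

*(d) Uniqueness. Suppose that $\phi\in L^2(\mu;\mathbb R^{n'})$ is centered, that $P\phi=A'\phi$, and that all eigenvalues of $A'$ have modulus above $L^2$. Then $\phi$ is a linear image of $\psi$.*

Theorem 1 needs no lifting: each object keeps exactly $d$ features (see the proof in Appendix D.1). By part (b), these features predict every kernel mean embedding, up to a remainder that decays faster than any mode of $A$.

The difficulty is invertibility. The Jacobian of a mean forecast is an average of products of noncommuting matrices, and an average of invertible matrices can be singular. We exclude this by comparing the mean of a gradient field with its fluctuation. The mean contracts at a rate of at least $m$. The fluctuation is contracted once by the drift and once by averaging over the noise, which gives the rate $L^2$. When $L^2\le m$, a mean that dominates the fluctuation continues to do so. One consequence is the dimension-free bound
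$$m^t|x-y|\le|M_t(x)-M_t(y)|\le L^t|x-y|.\tag{5}$$

### 3.2 Efficient Embedding: One Local Filter for All Graphs

Each block of the exact encoder may depend on the whole graph. The next result replaces it by a local formula.

**Theorem 2 (Universal Local Encoder).** *Let $L^2<m$. There are an integer $K_0$ and real numbers $c_{K,t}$, depending only on $(m,L)$, with the following property. For any graph and any local $F\in\mathcal F(m,L)$, take $(\psi,A)$ from Theorem 1 and set*
$$\psi_K=\sum_{t=0}^Kc_{K,t}\,(M_t-\bar x).\tag{6}$$

*(a) Up to an additive constant, $\psi_K^i$ is determined by the states and update rules within $K$ hops of $i$. Also,*
$$\|\theta\cdot(\psi_K-\psi)\|_\mu+\|\nabla(\theta\cdot(\psi_K-\psi))\|_\mu\le Cq^K|\theta|.$$

*(b) For $K\ge K_0$ there is a $K$-hop matrix $A_K$ with $\|A_K-A\|\le Cq^K$ and*
$$\sup_{t\ge1}\|\theta\cdot(P^t\psi_K-A_K^t\psi_K)\|_\mu\le Cq^K|\theta|.$$

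Thus a multiple of $\psi_K$ is an $(\varepsilon,c)$-embedding with $d$ features per object and radius $K=O(\log(1/\varepsilon))$. No bound on the degree or the volume growth of the graph is required (see Appendix D.2).

### 3.3 Comparison of the Two Regimes: Threshold and Width

Put $\gamma_*=(1-L^2)m/(L+m)$. A *ring family* is one smooth nearest-neighbor rule with $d=3$, used by all objects on the cycle of length $N$, for every $N\ge3$.

**Theorem 3 (Sharp Threshold).**

*(a) If $L^2\le m$, every $F\in\mathcal F(m,L)$ has a $(0,\gamma_*)$-embedding with $n'=n$.*

*(b) For any $0<m<L<1$ and $\varepsilon\in(0,1)$, every $F\in\mathcal F(m,L)$ has an $(\varepsilon,\gamma_*)$-embedding with $n'\le n\lceil\log\varepsilon/\log L\rceil$.*

*(c) If $L^2>m$, there is a ring family in $\mathcal F(m,L)$ for which every $(\varepsilon,\gamma)$-embedding with $0<\varepsilon<1$ satisfies*
$$n'\ge cN\min\{N,\log(1/\varepsilon)\}.$$
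*If $L^k>m$ for an integer $k\ge2$, there is a ring family in $\mathcal F(m,L)$ for which every $(0,\gamma)$-embedding satisfies $n'\ge cN^k$. Here $c>0$ depends only on $(m,L,k,\gamma)$.*

*(d) If $L^2>m$, there is a smooth $F\in\mathcal F(m,L)$ on $\mathbb R^2$ for which no continuous injective $\psi\in L^2(\mu;\mathbb R^2)$ satisfies $P\psi=A\psi$ for any $A$.*

The lower bounds in (c) allow arbitrary nonlocal encoders and dense matrices $A$. They arise because a fast coordinate resonates with products of slow modes, whose number grows with the graph. This is the mechanism of the model of Friedrichs (1948). Table 1 summarizes the result, which is proved in Appendix D.3.

*Table 1: Worst case over local systems in $\mathcal F(m,L)$, for fixed $0<\gamma\le\gamma_*$.*

| Property | $L^2<m$ | $L^2>m$ |
|---|---|---|
| Global linearizing coordinates | always exist | can fail for $n=2$ |
| Least $n'/n$ at $\varepsilon=0$ | $1$ | unbounded in $N$ |
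| Least $n'/n$ as $\varepsilon\to0$ | $1$ | $\Theta(\log(1/\varepsilon))$ |

## 4 Implementation

**Mapping to Features.** By (6), $\psi_K^i$ is, up to a constant, the regression function of the observable target $\sum_tc_{K,t}X_t^i$ on the initial $K$-hop neighborhood, along unforced trajectories. If all objects share one update rule, this function of the neighborhood is the same on every graph. Only the offsets and the linear operators depend on the rest of the graph.

**LQR Control.** Define the action feature
$$\varphi(x,a)=\mathbb E\,\psi(F(x)+a+\xi)-A\psi(x).$$
As in Cheng et al. (2025), the cost is placed on predicted mean features. For positive definite $R_1,R_2$, a target $z_*$ and a horizon $H$, it is
$$\sum_{t=1}^H\Big(|\mathbb E\psi(X_t)-z_*|^2_{R_1}+\mathbb E|\varphi(X_{t-1},a_{t-1})|_{R_2}^2\Big).\tag{7}$$

**Proposition 1 (Control in the Embedding).** *Assume the setting of Theorem 1.*

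*(a) Any set of actuated objects. Let $X_0\sim\mu$, and let the actions be deterministic with $|a_t|\le\bar a\le1$. The model $z_{t+1}=Az_t+Ba_t$, $z_0=0$, satisfies $\sup_t|\mathbb E\psi(X_t)-z_t|\le C\bar a^2$.*

*(b) Full actuation. Let $X_0=x$. Let $(v_t)$ minimize $\sum_{t=1}^H(|z_t-z_*|_{R_1}^2+|v_{t-1}|^2_{R_2})$ subject to $z_{t+1}=Az_t+v_t$ and $z_0=\psi(x)$. Then*
$$a_t=F\big(\psi^{-1}(\psi(X_t)+A^{-1}v_t)\big)-F(X_t)$$
*minimizes (7) among all policies with integrable features.*

*(c) State dependence is necessary. If some $(0,\gamma)$-embedding of $F$ has an action feature that is independent of $x$ for all $a\in\mathbb R^n$, then $F$ is affine.*

Full actuation would also allow one to cancel $f$ by feedback, at a continual cost in effort. In (b), a zero latent action is a zero physical action. Part (c) is a simple stochastic counterpart of the obstructions of Shang et al. (2026) and Heeg & Worthmann (2026). The proof is in Appendix D.4.

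## 5 Result Analysis

(1) *Which systems lie below the threshold?* The recurrent network $F(x)=\lambda x+W\tanh(x)+h$ does, for every bias $h$, when $(\lambda+\|W\|)^2<\lambda-\|W\|$. The Euler scheme for $dX=(-X+g(X))dt+\sigma\,d\mathcal W$ does, for all small steps, when $\sup\|Dg\|<1/3$. The unadjusted Langevin algorithm with step $\tau$ and Hessian between $\alpha I$ and $\beta I$, where $0<\alpha<\beta$, does when $\beta<2\alpha-\tau\alpha^2$.

(2) *Does noise make linearization easier?* In one respect it does, since Theorem 1 gives $C^1$ coordinates for a drift that is only $C^1$. In another respect it does not. A smooth deterministic contracting diffeomorphism has $C^1$ linearizing coordinates near its fixed point even at resonance (Hartman, 1960). Theorem 3(d) shows that noise can leave no continuous square-integrable ones.

## 6 Conclusion

For the class $\mathcal F(m,L)$ with additive Gaussian noise, exact embeddings with bounded width and size-independent gain exist for all systems precisely when $L^2\le m$. Under strict inequality they are global coordinates, and one local filter approximates them on every graph.

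The results rely on global contraction, and exact control relies on full actuation. The dimension-free bounds on $\psi$ are mean-square bounds. We have not proved invertibility or locality at $L^2=m$, or an upper bound matching $N^k$ in Theorem 3(c).

## References

- X. Cheng, Y. Yang, W. Jiang, C. Yuan, Z. Sun, Y. Hu. From embedding to control: Representations for stochastic multi-object systems. arXiv:2510.26344, 2025.
- N. Črnjarić-Žic, S. Maćešić, I. Mezić. Koopman operator spectrum for random dynamical systems. arXiv:1711.03146, 2017.
- K. O. Friedrichs. On the perturbation of continuous spectra. *Comm. Pure Appl. Math.*, 1948.
- B. Hamzi, H. Owhadi, U. Vaidya. Kernel methods for stochastic dynamical systems with application to Koopman eigenfunctions. arXiv:2603.01077, 2026.
- P. Hartman. On local homeomorphisms of Euclidean spaces. *Bol. Soc. Mat. Mexicana*, 1960.
- J. Heeg, K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.
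- B. Klartag, O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
- Yu. Kondratiev, R. Minlos. One-particle subspaces in the stochastic XY model. *J. Stat. Phys.*, 1997.
- M. G. Krein. A new application of the fixed-point principle in the theory of operators in a space with indefinite metric. *Dokl. Akad. Nauk SSSR*, 1964.
- M. Kvalheim, S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 2021.
- M. Kvalheim, E. Sontag. Global linearization without hyperbolicity. arXiv:2502.07708, 2025.
- Y. Lan, I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 2013.
- Y. Li, H. He, J. Wu, D. Katabi, A. Torralba. Learning compositional Koopman operators for model-based control. *ICLR*, 2020.
- R. S. MacKay. Persistence of spectral projections for stochastic operators on large tensor products. *J. Appl. Probab.*, online 2024.
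- J. Mallet-Paret, G. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.*, 1988.
- E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory*, 2018.
- R. Minlos. Invariant subspaces of the stochastic Ising high temperature dynamics. *Markov Process. Related Fields*, 1996.
- H. Montgomery, R. Vaughan. The large sieve. *Mathematika*, 1973.
- R. Plastock. Homeomorphisms between Banach spaces. *Trans. Amer. Math. Soc.*, 1974.
- X. Shang, M. Haseli, J. Cortés, Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.
- J. Sjöstrand. Correlation asymptotics and Witten Laplacians. *Algebra i Analiz*, 1996.
- S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 1957.
- J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.
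- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.
- T. Wanner. Linearization of random dynamical systems. *Dynamics Reported*, 1995.

## A Navigation for Reading

- **Appendix B** collects basic facts about Gaussian transitions.
- **Appendix C** proves the cone inequality and the spectral splitting.
- **Appendix D** proves Theorems 1–3 and Proposition 1.
- **Appendix E** states three classical results used in the proofs.

## B Preliminaries: Basics of Gaussian Transitions

Let $\mathcal P$ be the set of laws $\nu$ that satisfy the Poincaré inequality
$$\operatorname{Var}_\nu g\le(1-L^2)^{-1}\,\mathbb E_\nu|\nabla g|^2\tag{8}$$
for bounded Lipschitz $C^1$ functions $g$. By truncation, (8) then holds for all Lipschitz $C^1$ functions. Every point mass lies in $\mathcal P$. We write $\nu P$ for the law after one unforced step.

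If $(U,\Delta)$ is independent of $\xi$, the Gaussian shift formula reads
$$\mathbb E\,g(U+\Delta+\xi)=\mathbb E[g(U+\xi)Z_\Delta],\qquad Z_\Delta=e^{\Delta\cdot\xi-|\Delta|^2/2},\qquad \mathbb E[Z_\Delta^2\mid\Delta]=e^{|\Delta|^2}.\tag{9}$$

**Lemma 1.** *Let $F\in\mathcal F(m,L)$.*

*(i) If $\nu\in\mathcal P$, then $\nu P\in\mathcal P$. Also $\mu\in\mathcal P$, and $\mathbb E_\mu e^{c|X|^2}<\infty$ for some $c>0$.*

*(ii) For $g\in L^2(\mu)$, the function $u\mapsto\mathbb E\,g(u+\xi)$ is smooth and determines $g$ almost everywhere. In particular, $P$ is injective and $Pg\in C^1$. Also $\|\nabla Pg\|_\mu\le L\|g\|_\mu$.*

*(iii) If $\nu\in\mathcal P$ and $g\in L^2(\nu P)$, then $\operatorname{Var}_\nu(Pg)\le L^2\operatorname{Var}_{\nu P}g$.*

*(iv) For $g\in L^2(\mu)$ and $t\ge1$, we have $|P^tg(x)|\le C_F\|g\|_\mu\exp(L^{2t}(1+|x|)^2/2)$.*

Part (iii) is a case of Theorem 1.1 of Klartag & Ordentlich (2024), and (iv) follows the Harnack argument of Wang (1997). We include the short proofs.

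*Proof.* (i) We have $\nabla Pg=DF^\top P\nabla g$. The variance decomposition, the Gaussian Poincaré inequality and (8) give
$$\operatorname{Var}_{\nu P}g\le\Big(1+\frac{L^2}{1-L^2}\Big)\mathbb E_{\nu P}|\nabla g|^2 .$$
So $\nu P\in\mathcal P$, and $\mu\in\mathcal P$ by weak convergence. The stationary distance to the fixed point of $F$ is dominated by $\sum_{t\ge0}L^t|\xi_t|$. Jensen's inequality gives the exponential moment.

(ii) The density of $\mu$ is at least $c_F\exp(-(|y|+C_F)^2/2)$. By Cauchy–Schwarz, $\int|g(y)|e^{-|y|^2/2+R|y|}dy<\infty$ for every $R$. Thus $e^{|u|^2/2}\,\mathbb Eg(u+\xi)$ is an everywhere convergent Laplace transform of a multiple of $g(y)e^{-|y|^2/2}$. This gives smoothness and uniqueness. As $F$ is onto, $P$ is injective. Differentiation and Bessel's inequality give
$$\nabla Pg(x)=DF(x)^\top\mathbb E[g(F(x)+\xi)\xi],\qquad|\nabla Pg(x)|^2\le L^2\operatorname{Var}g(F(x)+\xi).\tag{10}$$
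Integrating (10) gives the gradient bound.

(iii) For bounded $g$, (8) and (10) give
$$\operatorname{Var}_\nu Pg\le\frac{L^2}{1-L^2}\big(\operatorname{Var}_{\nu P}g-\operatorname{Var}_\nu Pg\big).$$
Rearrange, and extend by density.

(iv) Run two chains from $x$ and $y$ with the same noise, and apply (9) to the last step. This gives $|P^tg(x)|^2\le e^{L^{2t}|x-y|^2}P^t(g^2)(y)$. Integrate over $|y|\le1$ against $\mu$. ∎

**Gradient Fields.** Let $\mathcal H^1$ be the completion of the centered Lipschitz $C^1$ functions in the norm $\|\nabla g\|_\mu$. By (8) it embeds in $L^2(\mu)$, and (8) holds on it for $\nu=\mu$. The space $\mathcal G=\nabla\mathcal H^1$ is closed in $L^2(\mu;\mathbb R^n)$ and contains the constant fields. Define
$$Tv=DF^\top Pv .$$
Then $|Tv|\le LP|v|$, so $\|T\|\le L$. By density, we have the following.

- $\nabla Pg=T\nabla g$ on $\mathcal H^1$, so $T\mathcal G\subset\mathcal G$.
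- $P$ maps centered $L^2(\mu)$ functions into $\mathcal H^1$.
- If the components of $\psi$ lie in $\mathcal H^1$, Gaussian integration by parts gives $B=\mathbb E_\mu D\psi$.

## C Theoretical Foundation: An Invariant Cone

For a law $\nu$ and a real vector field $v\in L^2(\nu)$, write $\operatorname{Var}_\nu v=\mathbb E_\nu|v-\mathbb E_\nu v|^2$ and define
$$Q_\nu(v)=L\,|\mathbb E_\nu v|^2-m\operatorname{Var}_\nu v .$$
Quadratic cone conditions are standard for inertial manifolds (Mallet-Paret & Sell, 1988). Here the form moves with the law of the process. At a point mass it equals $L|v(x)|^2$, so it turns averaged information into pointwise bounds.

**Lemma 2 (Cone Inequality).** *For $\nu\in\mathcal P$ and $v\in L^2(\nu P;\mathbb R^n)$,*
$$Q_\nu(Tv)\ge m^2\cdot L|\mathbb E_{\nu P}v|^2-L^4\cdot m\operatorname{Var}_{\nu P}v.\tag{11}$$
*In particular, if $L^2\le s\le m$, then*
$$Q_\nu(Tv)\ge s^2Q_{\nu P}(v).\tag{12}$$

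*Proof.* Norms of fields in this proof are taken in $L^2(\nu)$. Write $Pv=\bar v+w$, where $\bar v=\mathbb E_{\nu P}v$ and $\mathbb E_\nu w=0$. Split $Df^\top Pv=\bar e+e$ into mean and fluctuation in the same way. By (2),
$$|\bar e|^2+\|e\|^2\le r^2(|\bar v|^2+\|w\|^2).$$
The mean of $Tv$ is $\lambda\bar v+\bar e$, and its fluctuation is $\lambda w+e$. They satisfy
$$|\lambda\bar v+\bar e|^2\ge\lambda m|\bar v|^2-\frac mr|\bar e|^2,\qquad\|\lambda w+e\|^2\le\lambda L\|w\|^2+\frac Lr\|e\|^2 .$$
Indeed, the gaps in these inequalities are $\frac\lambda r|r\bar v+\bar e|^2$ and $\frac\lambda r\|rw-e\|^2$. Therefore
$$Q_\nu(Tv)\ge Lm\Big(\lambda|\bar v|^2-\lambda\|w\|^2-\frac{|\bar e|^2+\|e\|^2}r\Big)\ge Lm\big(m|\bar v|^2-L\|w\|^2\big).$$
Lemma 1(iii) gives $\|w\|^2\le L^2\operatorname{Var}_{\nu P}v$, which proves (11). ∎

To obtain (5) for $L^2\le m$, iterate (12) with $s=m$ along $\delta_x,\delta_xP,\dots,\delta_xP^t$, for a constant field $\theta$. Since $T^t\theta=DM_t^\top\theta$, this gives $|DM_t(x)^\top\theta|\ge m^t|\theta|$. By Lemma 4, $M_t$ is a diffeomorphism, and its inverse is $m^{-t}$-Lipschitz. The upper bound follows from $|T^t\theta|\le L^t|\theta|$.

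**Lemma 3 (Spectral Splitting).** *Let $L^2<m$, and fix $L^2<s_1<s_2<m$ depending only on $(m,L)$. There is a projection $\Pi$ on $L^2(\mu;\mathbb R^n)$, commuting with $T$, with the following properties.*

*(i) The spectrum of $T$ lies in $\{|\zeta-\lambda|\le r\}$ on $\operatorname{ran}\Pi$, and in $\{|\zeta|\le L^2\}$ on $\ker\Pi$. For $t\ge0$,*
$$\|T^t(I-\Pi)\|\le Cs_1^t,\qquad\|T^{-t}\Pi\|\le Cs_2^{-t},$$
*where the inverse is taken on $\operatorname{ran}\Pi$.*

*(ii) The map $\theta\mapsto\Pi\theta$ is a bijection from the constant fields onto $\operatorname{ran}\Pi$, and $\operatorname{ran}\Pi\subset\mathcal G$. The form $Q_\mu$ is positive definite on $\operatorname{ran}\Pi$. Also $\theta\cdot\mathbb E_\mu\Pi\theta\ge|\theta|^2/2$.*

*(iii) There are real polynomials $p_K$ of degree at most $K$, depending only on $(m,L)$, with $\|p_K(T)-\Pi\|\le Cq^K$.*

*Proof.* **Step 1: Resolvent bound.** Complexify the space. The operator $P$ is the identity on constants. It preserves their orthogonal complement, where it has norm at most $L$ by Lemma 1(iii). If $|\zeta-\lambda|>r$ and $|\zeta|>L^2=\lambda L+rL$, then
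$$\|Df^\top P(\zeta-\lambda P)^{-1}\|\le\max\Big\{\frac r{|\zeta-\lambda|},\frac{rL}{|\zeta|-\lambda L}\Big\}<1 .$$
Hence $\zeta-T=(I-Df^\top P(\zeta-\lambda P)^{-1})(\zeta-\lambda P)$ is invertible. Its inverse is bounded by $C$ on the boundaries of the disjoint discs
$$\mathbb D_0=\{|\zeta|\le s_1\},\qquad\mathbb D_1=\{|\zeta-\lambda|\le\lambda-s_2\}.$$
Let $\Pi$ be the Riesz projection for $\mathbb D_1$. It is real by symmetry, and contour integration gives (i).

The resolvent preserves the complexification of $\mathcal G$ for large $|\zeta|$. By analytic continuation it does so on both contours. Thus $\Pi\mathcal G\subset\mathcal G$.

**Step 2: Sign of the form.** Write $Q=Q_\mu$. For $v\in\operatorname{ran}\Pi$, (12) gives $Q(v)\ge s_1^{2t}Q(T^{-t}v)$, and the right side tends to zero. So $Q\ge0$ on $\operatorname{ran}\Pi$. For $v\in\ker\Pi$, it gives $Q(v)\le s_2^{-2t}Q(T^tv)\to0$. So $Q\le0$ on $\ker\Pi$.

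A nonzero field with $Q\ge0$ has nonzero mean, so $\dim\operatorname{ran}\Pi\le n$. A nonzero constant field has $Q>0$, so $\Pi$ is injective on constants. This gives the bijection and the inclusion in $\mathcal G$.

For nonzero $v\in\operatorname{ran}\Pi$, (11) gives
$$Q(Tv)\ge L^4Q(v)+(m^2-L^4)L|\mathbb E_\mu v|^2>0 .$$
Since $T$ maps $\operatorname{ran}\Pi$ onto itself, $Q$ is positive definite there.

Now write $\Pi\theta=\bar v+w$ with $w$ centered. Then $\theta-\bar v-w\in\ker\Pi$, so
$$L|\theta-\bar v|^2\le m\|w\|_\mu^2\le L|\bar v|^2.$$
Expanding the square gives $\theta\cdot\bar v\ge|\theta|^2/2$.

**Step 3: Polynomial filter.** Apply Lemma 5 to the function equal to $0$ near $\mathbb D_0$ and $1$ near $\mathbb D_1$. The discs are symmetric about the real axis, so we may take real parts of the coefficients. Integrating the error against the resolvent proves (iii). ∎

## D Theoretical Analysis

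### D.1 Proof of Theorem 1

**Step 1: Construction.** By Lemma 3(ii), we may define $\psi$, with components in $\mathcal H^1$, and a matrix $A$ by
$$\nabla(\theta\cdot\psi)=\Pi\theta,\qquad T\Pi\theta=\Pi A^\top\theta .$$
Then $P\psi=A\psi$, and $A$ has the stated spectrum. The version $\psi=A^{-1}P\psi$ is $C^1$ by Lemma 1(ii). By continuity, both (4) and the identity $T(D\psi^\top\theta)=D\psi^\top A^\top\theta$ hold at every point.

The first two bounds in (a) follow from $\|\Pi\|\le C$, from (8), and from $B^\top\theta=\mathbb E_\mu\Pi\theta$. Since $|\theta|\le2\|\Pi\theta\|_\mu$, we also have
$$|(A^\top)^t\theta|\le2\|T^t\Pi\theta\|_\mu\le CL^t|\theta| .$$

**Step 2: Integrability.** We have $|D\psi^\top\theta|\le L^tP^t|T^{-t}\Pi\theta|$. Lemma 1(iv) therefore gives
$$\|D\psi(x)\|\le C_F(L/s_2)^t\exp\big(L^{2t}(1+|x|)^2/2\big)\qquad(t\ge1).\tag{13}$$
Taking $t$ large and using Lemma 1(i), we get $D\psi\in L^4(\mu)$.

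Let $\tau(x)$ be the least $t\ge1$ with $L^t(1+|x|)\le1$. Then $L^{\tau(x)}\ge L/(1+|x|)$. Since $L/s_2<1/L$, taking $t=\tau(x)$ in (13) gives $\|D\psi(x)\|\le C_F(1+|x|)$.

**Step 3: Entering the cone.** By Lemma 1(iii) and (iv), every $g\in L^2(\mu)$ satisfies
$$|P^{\tau(x)+j}g(x)-\mathbb E_\mu g|\le C_FL^j\|g\|_\mu\qquad\text{for all }x\text{ and all }j\ge0 .$$
Apply this to the entries of $D\psi$ and $D\psi D\psi^\top$. Their means under a law $\nu$ determine the quadratic form $\theta\mapsto Q_\nu(D\psi^\top\theta)$ continuously. This form is positive definite at $\nu=\mu$. Hence there is $j_F$, independent of $x$, such that
$$Q_{\delta_xP^t}(D\psi^\top\theta)\ge c_F|\theta|^2\qquad\text{for }t=\tau(x)+j_F .$$

**Step 4: Global invertibility.** For this $t$, put $\theta'=(A^\top)^{-t}\theta$. By (a), $|\theta'|\ge cL^{-t}|\theta|$. Iterating (12) along the laws $\delta_xP^j$ gives
$$L|D\psi(x)^\top\theta|^2=Q_{\delta_x}\big(T^t(D\psi^\top\theta')\big)\ge m^{2t}Q_{\delta_xP^t}(D\psi^\top\theta')\ge c_F(m/L)^{2t}|\theta|^2 .$$
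Write $m/L=L^\kappa$. The hypothesis $L^2<m<L$ says that $0<\kappa<1$. Consequently
$$\|D\psi(x)^{-1}\|\le C_F(1+|x|)^\kappa.\tag{14}$$
By Lemma 4, $\psi$ is a diffeomorphism of $\mathbb R^n$.

**Step 5: Parts (b)–(d).** Let $g\in L^2(\mu)$. Write $\Pi\nabla Pg=\nabla(c_g\cdot A\psi)$, where $|c_g|\le C_F\|g\|_\mu$. The centered function $P^tg-\mathbb E_\mu g-c_g\cdot A^t\psi$ has gradient $T^{t-1}(I-\Pi)\nabla Pg$. By (8), its norm is at most $Cs_1^t\|g\|_\mu$. Summing squares over the coordinates of $\phi$ in an orthonormal basis proves (b), with $q=s_1/m$.

Similarly, $\theta\cdot(M_t-\bar x-A^t\psi)$ has gradient $T^t(I-\Pi)\theta$. Hence
$$\mathbb E_\mu|M_t-\bar x-A^t\psi|^2\le Cns_1^{2t}.$$
By (5), the map $\psi_t^\dagger(z)=M_t^{-1}(\bar x+A^tz)$ satisfies (c).

In (d), the components of $\phi=(A')^{-1}P\phi$ lie in $\mathcal H^1$. Their gradients span a $T$-invariant space on which all eigenvalues have modulus above $L^2$. By Lemma 3(i), this space lies in $\operatorname{ran}\Pi$. ∎

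**Remark 1 (Oscillating Objects).** Theorem 1 also holds for $F(x)=\lambda Ox+f(x)$ with $O$ orthogonal, with the spectrum of $A$ now in $\{m\le|\zeta|\le L\}$. Lemma 1 is unchanged. So is Lemma 2, because $Q_\nu(Ov)=Q_\nu(v)$.

In Step 1 of Lemma 3, replace $\lambda P$ by $\lambda O^\top P$ and $|\zeta-\lambda|$ by $\lambda-|\zeta|$. This bounds the resolvent on the circles $|\zeta|=s_1$ and $|\zeta|=s_2$. Let $\Pi$ be the projection for the spectrum outside them. The sign argument in Step 2 shows that $\Pi$ has rank $n$, so this outer spectrum is finite. The circles thus lie in the unbounded component of the resolvent set, and again $\Pi\mathcal G\subset\mathcal G$. The proof of Theorem 1 does not use Lemma 3(iii).

### D.2 Proof of Theorem 2

**Step 1: The encoder.** Let $c_{K,t}$ be the coefficients of $p_K$ in Lemma 3(iii). Then $\nabla(\theta\cdot\psi_K)=p_K(T)\theta$, and (8) gives the estimate in (a). By induction on $t$, the state $X_t^i$ depends only on initial states, rules and noises within $t$ hops of $i$. This gives the locality claim.

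**Step 2: The operator.** Call a matrix *localized* if its norm is at most $C$ and, for each $K$, it is within $Cq^K$ of a $K$-hop matrix. A product of two localized matrices is localized, after changing the constants.

The matrices $B=\mathbb E_\mu D\psi$ and $AB=\mathbb E_\mu D(P\psi)$ are localized. Indeed, they are approximated by the $K$-hop matrix $B_K=\mathbb E_\mu D\psi_K$ and the $(K+1)$-hop matrix $\mathbb E_\mu D(P\psi_K)$.

We next localize $B^{-1}$. By Theorem 1(a), for a small constant $c_0$ the matrix $S=I-c_0B$ satisfies $\|S\|^2\le1-c_0/2$. Write $S=\sum_{j\ge j_0}S_j$, where
$$S_{j_0}=I-c_0B_{j_0},\qquad S_j=-c_0(B_j-B_{j-1})\quad(j>j_0).$$
Each $S_j$ is $j$-hop, and the norms decay geometrically for $j>j_0$. Choose $j_0$ large and then $\beta>0$ small, both depending only on $(m,L)$, so that $\sum_je^{\beta j}\|S_j\|\le1-c$.

Expand $B^{-1}=c_0\sum_{l\ge0}S^l$ into products of the $S_j$. Keep the products whose indices sum to at most $K$. Their sum is $K$-hop, and the rest have total norm at most $Ce^{-\beta K}$. Thus $B^{-1}$ is localized, and so is $A=(AB)B^{-1}$. This defines $A_K$.

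**Step 3: Rollouts.** We have
$$A_K^t-A^t=\sum_{j<t}A^{t-1-j}(A_K-A)A_K^j,\qquad\sum_t\|A^t\|\le C.$$
For $K\ge K_0$, induction on $t$ gives $\sup_t\|A_K^t\|\le C$. It follows that $\sup_t\|A_K^t-A^t\|\le Cq^K$. Part (b) now follows from
$$P^t\psi_K-A_K^t\psi_K=P^t(\psi_K-\psi)+(A^t-A_K^t)\psi+A_K^t(\psi-\psi_K).\qquad∎$$

### D.3 Proof of Theorem 3

#### Part (a): Exact embeddings up to the threshold

We use the fixed-point method of Krein (1964), which needs no spectral gap. Let $\mathcal V$ be the set of linear maps $V:\mathbb R^n\to\mathcal G$ such that
$$\mathbb E_\mu V\theta=\theta,\qquad\operatorname{Var}_\mu(V\theta)\le(L/m)|\theta|^2\qquad\text{for all }\theta.$$
This set is nonempty, convex, closed and bounded, hence weakly compact.

Let $V\in\mathcal V$ and $\theta\ne0$. Then $Q_\mu(TV\theta)\ge0$ by (12). Also $TV\theta\ne0$, because $DF$ is invertible and $PV\theta$ has mean $\theta$. So $TV\theta$ has nonzero mean, and the matrix $S_V=\mathbb E_\mu TV$ is invertible.

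The map $V\mapsto TVS_V^{-1}$ sends $\mathcal V$ to itself. It is weakly continuous, since $T$ is bounded and $S_V$ has finitely many weakly continuous entries. The Schauder–Tychonoff theorem gives $V$ with $TV=VS_V$.

Define a centered $\psi$ by $\nabla(\theta\cdot\psi)=V\theta$. Then $P\psi=S_V^\top\psi$ and $B=I$. By (8), $\|\theta\cdot\psi\|_\mu^2\le|\theta|^2/\gamma_*$. Hence $\sqrt{\gamma_*}\,\psi$ is an exact embedding with gain $\sqrt{\gamma_*}\ge\gamma_*$. ∎

#### Part (b): A logarithmic upper bound

This is the usual stack of forecasts. Let $K=\lceil\log\varepsilon/\log L\rceil$ and
$$\psi=(1-L^2)(M_j-\bar x)_{0\le j<K}.$$
Let $A$ replace each block by the next one, and the last block by zero. By (8),
$$\|\theta\cdot(M_j-\bar x)\|_\mu\le L^j(1-L^2)^{-1/2}|\theta|.$$
Cauchy–Schwarz gives the first condition in (3). The nonzero blocks of $P^t\psi-A^t\psi$ are forecasts with distinct indices $j\ge K$, so the same estimate bounds the rollout error by $L^K\le\varepsilon$. The first block of $B$ is $(1-L^2)I$, and $1-L^2\ge\gamma_*$. ∎

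#### Part (c): Lower bounds on the ring

Let $L^k>m$, with $k=2$ for the first claim. In this part, constants depend on $(m,L,k,\gamma)$. They do not depend on $N$, on $\varepsilon$, or on the parameter $\delta$ introduced below.

**Step 1: The system.** Choose $\alpha\in(m^{1/k},L)$ and put $b=\alpha^k\in(m,L)$. Choose $\beta>0$ such that $[\alpha-\beta,\alpha+\beta]\subset(m,L)$ and $\alpha/\beta$ is transcendental. Object $i$ has state $(u^i,y^i,z^i)$ and drift
$$F^i=\Big(\alpha u^i,\ \ \alpha y^i+\tfrac\beta2(y^{i-1}+y^{i+1}),\ \ bz^i+\eta h^i\Big),\qquad h^i=\sin u^i\,(\sin y^i+\cos y^i).$$
At $\eta=0$ the drift is a symmetric matrix with spectrum in a fixed compact subset of $(m,L)$. The map $h=(h^i)_i$ is $\sqrt2$-Lipschitz. So one small $\eta>0$ puts $F$ in $\mathcal F(m,L)$ for every $N$.

The pair $\omega=(u,y)$ is an autonomous reversible Gaussian chain. Thus $P$ is self-adjoint on functions of $\omega$. The eigenvalues of the drift of $y$ are $w_p=\alpha+\beta\cos(2\pi p/N)$.

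**Step 2: The resonant modes.** Let $\sigma_y^2\in[1,(1-L^2)^{-1}]$ be the stationary variance of $y^i$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. Define the unit vectors
$$e^i=\sqrt{1-\alpha^2}\;u^i\,\mathrm{He}_{k-1}(y^i/\sigma_y)\big/\sqrt{(k-1)!}.$$
The $u^i$ are independent of each other and of $y$. The covariance formula for Hermite polynomials gives
$$\langle e^i,P^te^j\rangle_\mu=\mathbf 1_{i=j}\,\alpha^t\Big(\sum_p\frac{w_p^t}{N\sigma_y^2(1-w_p^2)}\Big)^{k-1}=\mathbf 1_{i=j}\sum_s\rho(s)s^t .$$
Here $\rho$ is the law of $\alpha w_{p_1}\cdots w_{p_{k-1}}$, where the indices are independent and take each value with probability between $c/N$ and $C/N$.

For an atom $s$ of $\rho$, let $e^i_s$ be the normalized component of $e^i$ in the eigenspace of $s$. The $e_s^i$ are orthonormal. Each is $u^i$ times an element of the $(k-1)$-st Wiener chaos of $y$. The projection of $h^j$ onto such functions is $\mathbf 1_{i=j}\langle h^i,e^i\rangle_\mu e^i$. Therefore
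$$\eta\langle h^j,e_s^i\rangle_\mu=\mathbf 1_{i=j}\,\eta_1\sqrt{\rho(s)},\qquad \eta_1=\eta\langle h^i,e^i\rangle_\mu .\tag{15}$$
Gaussian integration by parts gives $c\le|\eta_1|\le C$. Indeed, $\mathbb E\cos u^i$ is a positive constant, and every derivative of $\sin+\cos$ has mean $\pm e^{-\sigma_y^2/2}$ at $y^i$.

Take $0<\delta\le\min\{b(1-L)/2,\alpha\beta/2\}$, and let $\mathcal S$ be the set of atoms with $|s-b|\le\delta$. We claim that
$$\max_s\rho(s)\le CN^{1-k},\qquad\text{and}\qquad\rho(\mathcal S)\ge c\delta\ \text{ if }N\ge C/\delta.\tag{16}$$

For the first bound, note that the cosines are algebraic and $\alpha/\beta$ is transcendental. Two products $\prod_j(\alpha/\beta+\cos(2\pi p_j/N))$ are therefore equal only if their multisets of cosines agree. At most $2^{k-1}(k-1)!$ tuples give any one atom.

For the second, let $Y=\alpha w_{p_1}\cdots w_{p_{k-2}}\le1$. With probability at least $c$, we have $|b/Y-\alpha|\le\beta/2$. On that event, at least $c\delta N$ indices $p$ satisfy $|w_p-b/Y|\le\delta$, because consecutive $w_p$ differ by at most $2\pi\beta/N$. This proves (16).

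**Step 3: A triangular model inside $P$.** For $g\in\mathcal H^1$ define
$$\ell(g)=\mathbb E_\mu\nabla_zg\in\mathbb R^N,\qquad g^\circ=g-\ell(g)\cdot z .$$
Since $\nabla_zPg=bP\nabla_zg$, Lemma 1(iii) gives
$$\ell(Pg)=b\,\ell(g),\qquad\|\nabla_z(P^tg)^\circ\|_\mu\le(bL)^t\|\nabla g\|_\mu.\tag{17}$$

We also have the conditional Poincaré inequality
$$\|g^\circ-\mathbb E_\mu[g^\circ\mid\omega]\|_\mu\le C\|\nabla_zg^\circ\|_\mu.\tag{18}$$
To see this, write the stationary state as
$$z_0=\sum_{t\ge0}b^t\big(\eta h(\omega_{-t-1})+\xi^z_{-t-1}\big).$$
By reversibility, $(\omega_{-t})_{t\ge0}$ obeys the same contracting linear recursion, with standard Gaussian innovations independent of $\omega_0$. Given $\omega_0$, the vector $z_0$ is thus a $C$-Lipschitz function, for the $\ell^2$ norm, of independent standard Gaussians. The Gaussian Poincaré inequality gives (18).

Define vectors in $\mathbb R^N$ by
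$$\chi_s(g)=\big(\langle g^\circ,e^i_s\rangle_\mu\big)_i,\qquad\Lambda_s(g)=\big(\langle P(g^\circ-\mathbb E_\mu[g^\circ\mid\omega]),e_s^i\rangle_\mu\big)_i .$$
We have $(Pg)^\circ=Pg^\circ+\eta\,\ell(g)\cdot h$. Self-adjointness on functions of $\omega$ and (15) give
$$\chi_s(Pg)=s\chi_s(g)+\eta_1\sqrt{\rho(s)}\,\ell(g)+\Lambda_s(g).$$
By Bessel's inequality, (17) and (18),
$$\Big(\sum_s|\Lambda_s(P^tg)|^2\Big)^{1/2}\le C(bL)^t\|\nabla g\|_\mu.$$
Every $s\in\mathcal S$ is at least $b(1+L)/2>bL$. Hence the series
$$\Phi_s(g)=\chi_s(g)+\sum_{t\ge0}s^{-t-1}\Lambda_s(P^tg)$$
converges, and it removes the remainder:
$$\Phi_s(Pg)=s\Phi_s(g)+\eta_1\sqrt{\rho(s)}\,\ell(g),\qquad\sum_{s\in\mathcal S}|\Phi_s(g)|^2\le C\|\nabla g\|_\mu^2.\tag{19}$$
Since $\ell$ vanishes on the range of $P-b$, every polynomial $p$ satisfies
$$\Phi_s\big(p(P)(P-b)g\big)=p(s)\big(\eta_1\sqrt{\rho(s)}\,\ell(g)+(s-b)\Phi_s(g)\big).\tag{20}$$

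**Step 4: A rank inequality.** Let $(\psi,A)$ be an $(\varepsilon,\gamma)$-embedding, and let $B_z$ consist of the columns of $B$ for the $z$ coordinates. By (3), there is a matrix $\Theta$ with $B_z^\top\Theta=I_N$ and $\|\Theta\|\le1/\gamma$. For $a\in\mathbb R^N$ put
$$g_a=b^{-1}P(\Theta a\cdot\psi)\in\mathcal H^1 .$$
By (10), $\ell(g_a)=a$ and $\|\nabla g_a\|_\mu\le C|a|$.

Take real polynomials $p_1,\dots,p_J$. Put $\tilde p_j(s)=p_j(s)(s-b)$, and let $\Gamma$ be the matrix with entries $\sqrt{\rho(s)}\,p_j(s)$ for $s\in\mathcal S$ and $j\le J$. Consider the linear map
$$\mathcal K(a_1,\dots,a_J)=\Big(\sum_j\Phi_s\big(\tilde p_j(P)g_{a_j}\big)\Big)_{s\in\mathcal S}.$$
By (19) and (20), in Hilbert–Schmidt norm,
$$\|\mathcal K-\eta_1\Gamma\otimes I_N\|_{HS}^2\le CN\delta^2\max_{s\in\mathcal S}\sum_jp_j(s)^2 .$$

Define $\mathcal K'$ by replacing $\tilde p_j(P)g_{a_j}$ with $b^{-1}P(\Theta a_j\cdot\tilde p_j(A)\psi)$. This map depends on its input only through $\sum_j\tilde p_j(A)^\top\Theta a_j\in\mathbb R^{n'}$, so its rank is at most $n'$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$. The rollout bound in (3), Lemma 1(ii) and (19) give
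$$\|\mathcal K-\mathcal K'\|^2_{HS}\le CN\varepsilon^2\sum_j\|p_j\|_1^2 .$$

By the Eckart–Young theorem, any matrix $\mathcal K_0$ satisfies $\|\mathcal K_0\|_{HS}^2\le n'\|\mathcal K_0\|^2+\|\mathcal K_0-\mathcal K'\|_{HS}^2$. With $\mathcal K_0=\eta_1\Gamma\otimes I_N$, this becomes
$$N\|\Gamma\|_{HS}^2\le n'\|\Gamma\|^2+CN\Big(\delta^2\max_{s\in\mathcal S}\sum_jp_j(s)^2+\varepsilon^2\sum_j\|p_j\|_1^2\Big).\tag{21}$$

Below, $\delta$ will be a fixed small constant. Since $n'\ge3N$ always holds, both claims are trivial for bounded $N$. We may therefore assume $N\ge C/\delta$.

**Step 5: Exact embeddings.** Let $\varepsilon=0$, and take the Lagrange interpolation polynomials of $\mathcal S$. Then $\Gamma$ is diagonal with entries $\sqrt{\rho(s)}$. By (16) and (21),
$$c\delta N\le Cn'N^{1-k}+C\delta^2N .$$
Fixing $\delta$ small gives $n'\ge cN^k$.

**Step 6: Approximate embeddings.** Let $k=2$, and let $J\le\delta N$ be a positive even integer. Let $p_j(s)$ be the $j$-th Chebyshev polynomial evaluated at $(s-b)/\delta$. On $\mathcal S$ we then have $p_j(s)=\cos(j\vartheta_s)$, where $\vartheta_s=\arccos((s-b)/\delta)\in[0,\pi]$. The three-term recurrence gives $\|p_j\|_1\le(5/\delta)^j$.

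The atoms in $\mathcal S$ have the form $b+\alpha\beta\cos(2\pi p/N)$, with the cosine in $[-\frac12,\frac12]$. They are $c/N$-separated, so the angles $\vartheta_s$ are $c/(\delta N)$-separated. Lemma 6 and (16) give
$$\|\Gamma\|^2\le\frac CN(J+\delta N)\le C\delta .$$

For every $x$ we have $\cos^2x+\cos^22x\ge7/16$. Summing over $x=j\vartheta$ with $j\le J/2$ gives $\sum_{j\le J}\cos^2(j\vartheta)\ge7J/64$. Hence $\|\Gamma\|_{HS}^2\ge c\delta J$, and (21) gives
$$c\delta JN\le C\delta n'+CJN\big(\delta^2+\varepsilon^2(5/\delta)^{2J}\big).$$

Fix $\delta$ small. Then $n'\ge cJN$ for every positive even $J\le\delta N$ with $\varepsilon(5/\delta)^J\le\delta$. If $\min\{N,\log(1/\varepsilon)\}$ exceeds a large constant, there is such a $J$ of that order. Otherwise the claim follows from $n'\ge3N$. ∎

#### Part (d): Failure in the plane

Choose $\alpha\in(\sqrt m,L)$, and put $b=\alpha^2$ and $Y=\sqrt{1-\alpha^2}\,y$. For small $\eta>0$, the drift
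$$F(y,z)=(\alpha y,\ bz+\eta\cos\pi Y)$$
lies in $\mathcal F(m,L)$. Under $\mu$, the variable $Y$ is standard Gaussian, and $P\,\mathrm{He}_l(Y)=\alpha^l\mathrm{He}_l(Y)$.

Suppose that $\psi$ exists, and let $V$ be the span of its components. By invariance of domain, $\psi$ is an open map. So $\dim V=2$, and no nonzero element of $V$ has a local extremum.

**Step 1: Elements of $V$ are polynomials in $z$.** By Lemma 1(ii), $P$ is invertible on $V$, and $V$ consists of smooth functions. Write $g\in V$ as $P^tg_t$, with $\|g_t\|_\mu\le C_F^t\|g\|_\mu$. A shift of $z_0$ shifts $z_t$ by $b^t$ times as much and leaves $y_t$ unchanged. Hence
$$\partial_z^jg=b^{jt}\,\mathbb E[g_t(X_t)\mathrm{He}_j(\xi^z_{t-1})\mid X_0],\qquad\|\partial_z^jg\|_\mu\le\sqrt{j!}\,(b^jC_F)^t\|g\|_\mu .$$
All these derivatives lie in $L^2(\mu)$. Letting $t\to\infty$ shows that they vanish for large $j$. On such functions, $\partial_zP=bP\partial_z$.

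**Step 2: Eigenfunctions do not depend on $z$.** Suppose that an eigenfunction in the complexification of $V$ depends on $z$. Differentiating it in $z$ gives an eigenfunction $zg_1(y)+g_0(y)$ with $g_1\ne0$. Comparing coefficients of $z$ shows that, after scaling, $g_1=\mathrm{He}_l(Y)$ and the eigenvalue is $\alpha^{l+2}$. Then $g_0\in L^2(\mu)$, and the remaining terms give
$$(\alpha^{l+2}-P)g_0=\eta\alpha^l\cos(\pi Y)\,\mathrm{He}_l(Y).$$
Pairing with $\mathrm{He}_{l+2}(Y)$ forces $\mathbb E[\cos(\pi Y)\mathrm{He}_l(Y)\mathrm{He}_{l+2}(Y)]=0$.

However, $\mathrm{He}_l\mathrm{He}_{l+2}$ is a nonzero integer combination of the $\mathrm{He}_{2j}$, and
$$\mathbb E[\cos(\pi Y)\mathrm{He}_{2j}(Y)]=(-\pi^2)^je^{-\pi^2/2}.$$
This contradicts the transcendence of $\pi$.

**Step 3: Conclusion.** By Step 2, $V$ contains some $\mathrm{He}_l(Y)$. It has no local extremum, so $l=1$. Complete $y$ to a basis $\{y,g\}$ of $V$, and write $Pg=\zeta g+c'y$.

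By injectivity, $g$ has degree $j\ge1$ in $z$. Its leading coefficient is an eigenfunction of $P$, so $\zeta=b^j\alpha^{l'}$ for some $l'\ge0$. In particular $\zeta\ne\alpha$. Then $g+c'y/(\zeta-\alpha)$ is an eigenfunction that depends on $z$, contradicting Step 2. ∎

### D.4 Proof of Proposition 1

**Part (a).** Let $\tilde X_t$ be the unforced chain with the same initial state and noise. It is stationary. Put $\Delta=F(X_t)-F(\tilde X_t)$. Both $|\Delta|$ and $|\Delta+a_t|$ are at most $\bar a/(1-L)$. By (4) and (9),
$$\mathbb E\psi(X_{t+1})-A\,\mathbb E\psi(X_t)-Ba_t=\mathbb E\big[\psi(\tilde X_{t+1})\,(Z_{\Delta+a_t}-Z_\Delta-a_t\cdot\xi_t)\big].$$
For fixed $\Delta$, we have $\mathbb E(Z_\Delta-1-\Delta\cdot\xi)^2=e^{|\Delta|^2}-1-|\Delta|^2$. So the last factor above has $L^2$ norm at most $C\bar a^2$. By Theorem 1(a), the right side has norm at most $C\bar a^2$. Summing these errors against $\|A^j\|\le CL^j$ proves (a).

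**Part (b).** Under any policy with integrable features, $z_t=\mathbb E\psi(X_t)$ and $v_t=\mathbb E\varphi(X_t,a_t)$ satisfy $z_{t+1}=Az_t+v_t$. By Jensen's inequality, (7) is at least the deterministic optimum.

By (4), $\mathbb E\psi(u+\xi)=A\psi(F^{-1}(u))$. The stated policy therefore has $\varphi(X_t,a_t)=v_t$ identically.

It remains to check that its features are integrable. The map $\psi$ grows polynomially, by Step 2 of Appendix D.1. So does $\psi^{-1}$, as one sees by integrating (14) along the preimage of a segment and using $\kappa<1$. By induction, every $X_t$ has moments of all orders. The policy thus attains the optimum.

**Part (c).** Let $(\psi,A)$ now denote the given embedding, and put $\Psi(u)=\mathbb E\psi(u+\xi)$. Since $F$ is onto, the hypothesis says that $\Psi(u+a)-\Psi(u)$ does not depend on $u$. The smooth map $\Psi$ is then affine, with linear part $B$. By Lemma 1(ii), $\psi=\Psi$ almost everywhere. The identity $P\psi=A\psi$ now shows that $BF$ is affine. As $B$ is injective, $F$ is affine. ∎

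## E Auxiliary Lemmas

**Lemma 4 (Hadamard's Inverse Theorem; see Plastock, 1974).** *Let $G:\mathbb R^n\to\mathbb R^n$ be $C^1$, with $DG$ invertible everywhere and $\sup_x\|DG(x)^{-1}\|/(1+|x|)<\infty$. Then $G$ is a diffeomorphism onto $\mathbb R^n$.*

**Lemma 5 (Bernstein–Walsh Theorem; Walsh, 1935).** *Let $\mathbb D$ be a union of two disjoint closed discs, and let $g$ be holomorphic near $\mathbb D$. There are constants $C$ and $q<1$, depending on $\mathbb D$ and $g$, and polynomials $p_K$ of degree at most $K$, such that $\sup_{\mathbb D}|p_K-g|\le Cq^K$ for all $K$.*

**Lemma 6 (Large Sieve Inequality; Montgomery & Vaughan, 1973).** *Let finitely many angles $\vartheta_s$ be pairwise at least $\Delta$ apart modulo $2\pi$. Then all $a_1,\dots,a_J\in\mathbb C$ satisfy*
$$\sum_s\Big|\sum_{j=1}^Ja_je^{\mathrm ij\vartheta_s}\Big|^2\le\Big(J+\frac{2\pi}\Delta\Big)\sum_{j=1}^J|a_j|^2 .$$
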